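\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{prob}{Problem}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{A Short Proof for $\mathcal{H}_2$ Suboptimal Distributed Filter Design, with Exact $\mathcal{H}_2$ and $\mathcal{H}_\infty$ Solvability Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper concerns distributed filtering for a detectable continuous-time linear system whose measurements are divided among the $N$ nodes of a strongly connected directed graph. We give a short proof of the $\mathcal{H}_2$ design theorem of Jiao, Trentelman and Camlibel, with the same gains and the same performance bound. The proof rests on one identity, affine in the coupling gain, and works under a weaker condition on that gain. A second short argument, which uses no detectability decomposition, determines all $\mathcal{H}_2$ and $\mathcal{H}_\infty$ tolerances attainable by filters of their form. Each is attained by splitting a centralized observer gain among the nodes and using a sufficiently large scalar coupling. We also show that the $\mathcal{H}_\infty$ condition in their preprint is not sufficient, and prove it with $\gamma^2/N$ in place of $\gamma^2$. Two examples illustrate the results.
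\end{abstract}

\section{Introduction}\label{sec_intro}
\IEEEPARstart{W}{hen} a large system is monitored by a sensor network, the measurements at a single node often do not determine the state. The nodes must then exchange estimates, and one would like to guarantee both that the estimates converge and that disturbances have little effect on them.

One line of research treats convergence. Distributed observers were obtained from decentralized control theory in \cite{Park} and \cite{WangMorse}. In \cite{KimCho} and \cite{Han}, the state space was instead decomposed at each node into a part estimated locally and a part learned from the neighbors. Such decompositions remain in use, see e.g.\ \cite{Liu} and \cite{Zhao}.

A second line treats disturbances. Consensus-based Kalman filters were studied in \cite{Olfati}, and robust filters in \cite{Ugr}. In \cite{KimWu}, strong coupling was used to average the dynamics of local Kalman-Bucy filters. In \cite{Batt}, it was shown that the centralized Kalman error covariance can be approached at every node of a directed graph by increasing a consensus gain.

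Jiao, Trentelman and Camlibel \cite{JTC} extended the method of \cite{Han} to $\mathcal{H}_2$ and $\mathcal{H}_\infty$ performance. Their main result \cite[Theorem 10]{JTC} is an algorithm that produces a convergent distributed filter with an explicit $\mathcal{H}_2$ bound. Its proof has three stages. The first is a positivity lemma, for which the reader is referred to an argument in \cite{Han} that diagonalizes a Laplacian and takes a Schur complement for each node. The second assembles $N$ local linear matrix inequalities (LMIs) into a global one. The third solves the local LMIs by a further Schur complement.

In the present paper we work directly with the error energy. The coupling removes from its derivative a sum of squares that vanishes only when all nodes agree. For a detectable system and a strongly connected graph, this leads to the following contributions:
\begin{enumerate}
\item We prove \cite[Theorem 10]{JTC} in full, including the feasibility of each step, without local LMIs or Schur complements (Theorem \ref{thm_h2}). The dissipation matrix equals $K-\kappa W$, where $\kappa$ is the coupling gain and $K$ and $W>0$ do not depend on the gains. The single condition $\kappa W>K$ therefore suffices.
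\item We correct the $\mathcal{H}_\infty$ design of \cite{JTC} and prove the corrected statement (Theorem \ref{thm_hinf}).
\item Without any decomposition, we prove necessary and sufficient conditions for the solvability of both problems posed in \cite{JTC} (Theorem \ref{thm_exact}). The resulting filters, whose coupling gain may be large, attain every tolerance that a filter of the given form can attain.
\end{enumerate}

Several ingredients are borrowed. The Lyapunov function in 1) and 2) is that of \cite{Han} and \cite{JTC}; the simplification lies in how it is analyzed. Our proof that $W>0$ adapts the kernel argument in the proof of \cite[Proposition 1]{WLMA}. The construction in 3) uses the averaging idea of \cite{KimYang}, \cite{KimWu} and \cite{Batt}. To that idea we add a converse and one algebraic proof for both norms. All statement numbers and comments on \cite{JTC} refer to the preprint of February 2020, which we have not compared with the journal version.

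Section \ref{sec_pre} collects background and Section \ref{sec_prob} states the problems. The results are proved in Section \ref{sec_design} and illustrated in Section \ref{sec_ex}. Section \ref{sec_concl} concludes.

\subsection*{Notation}
The Euclidean norm is $|\cdot|$, the Kronecker product is $\otimes$, and $\mathbf{1}_N\in\mathbb{R}^N$ is the vector of ones. We write $\col(\cdot)$ for a block column and $\diag(\cdot)$ for a block diagonal matrix. Blocks of size zero are omitted. Inequalities between symmetric matrices refer to definiteness. Hurwitz means that all eigenvalues lie in the open left half-plane.

\section{Preliminaries}\label{sec_pre}

\subsection{Graph Theory}
Consider a directed graph on $\{1,\ldots,N\}$ with weights $a_{ij}\geq0$, where $a_{ij}>0$ means that there is an edge from $j$ to $i$. Its Laplacian $L$ is given by $(Lx)_i=\sum_j a_{ij}(x_i-x_j)$. The graph is strongly connected if every node can be reached from every other along edges. We include a proof of the following standard lemma.

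\begin{lem}\label{lem_graph}
For a strongly connected graph there is a row vector $\theta$ with positive entries such that $\theta L=0$ and $\theta\mathbf{1}_N=N$. Put $\Theta:=\diag(\theta_i)$ and $\mathcal{L}:=\Theta L+L^\top\Theta$. For $e=\col(e_i)$ with $e_i\in\mathbb{R}^n$,
\begin{equation}\label{Delta}
\Delta(e):=e^\top(\mathcal{L}\otimes I_n)e=2\sum_{i,j}\theta_ia_{ij}e_i^\top(e_i-e_j)=\sum_{i,j}\theta_ia_{ij}|e_i-e_j|^2 .
\end{equation}
Thus $\Delta(e)\geq0$, with equality if and only if $e_1=\cdots=e_N$.
\end{lem}
\begin{IEEEproof}
Since $L\mathbf{1}_N=0$, some real $\theta\neq0$ satisfies $\theta L=0$, that is, $\theta_j\sum_ka_{jk}=\sum_i\theta_ia_{ij}$. Hence $|\theta_j|\sum_ka_{jk}\leq\sum_i|\theta_i|a_{ij}$. Both sides have the same sum over $j$, so equality holds and we may replace each $\theta_j$ by $|\theta_j|$. If $\theta_j=0$, then $\theta_i=0$ whenever $a_{ij}>0$, and strong connectivity gives $\theta=0$. So all entries are positive, and we normalize.

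For \eqref{Delta}, write $2e_i^\top(e_i-e_j)=|e_i-e_j|^2+|e_i|^2-|e_j|^2$. The last two terms contribute $\theta L\col(|e_i|^2)=0$. The final claim follows from connectivity.
\end{IEEEproof}

\subsection{Detectability and Detectability Decomposition}\label{subsec_det}
We use the following textbook facts \cite{Wonham}, \cite{TSH}. Let $A\in\mathbb{R}^{n\times n}$, and let $p_+$ be the factor of its characteristic polynomial that collects the roots with nonnegative real part. The pair $(C,A)$ is detectable if and only if the subspace
\[
\mathcal{S}(C,A):=\ker p_+(A)\cap\bigcap_{k=0}^{n-1}\ker CA^k
\]
is zero. In that case $AQ+QA^\top-QC^\top CQ+I=0$ has a solution $Q>0$. For any pair, an orthogonal matrix $T$ whose last columns form a basis of $\mathcal{S}(C,A)$ gives the detectability decomposition
\[
T^\top AT=\begin{pmatrix}A_{11}&0\\A_{21}&A_{22}\end{pmatrix},\qquad CT=\begin{pmatrix}C_1&0\end{pmatrix}.
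\]
Here $(C_1,A_{11})$ is detectable and all eigenvalues of $A_{22}$ have nonnegative real part.

\subsection{$\mathcal{H}_2$ and $\mathcal{H}_\infty$ Performance of Linear Systems}
For a system $\dot x=Ax+Ed$, $z=Hx$ with $A$ Hurwitz, the $\mathcal{H}_2$ cost $J$ is the integral over $[0,\infty)$ of the squared Frobenius norm of $He^{At}E$. The $\mathcal{H}_\infty$ norm $\|T_d\|_\infty$ is the supremum, over the imaginary axis, of the largest singular value of $T_d(s)=H(sI-A)^{-1}E$. For any $A$ and any $P>0$, the \emph{dissipation form}
\[
R_P(x,d):=2x^\top P(Ax+Ed)+|Hx|^2
\]
equals $\frac{d}{dt}(x^\top Px)+|z|^2$ along trajectories. The next lemma is classical, see e.g.\ \cite{Scherer}.

\begin{lem}\label{lem_perf}
Let $\gamma>0$.
\begin{enumerate}
\item[(a)] $A$ is Hurwitz and $J<\gamma$ if and only if, for some $P>0$, the form $R_P(x,0)$ is negative definite and $\tr(E^\top PE)<\gamma$.
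\item[(b)] $A$ is Hurwitz and $\|T_d\|_\infty<\gamma$ if and only if, for some $P>0$, the form $R_P(x,d)-\gamma^2|d|^2$ is negative definite in $(x,d)$.
\end{enumerate}
\end{lem}

Theorem \ref{thm_h2} needs only the ``if'' part of (a), which is elementary. For $d=0$, the function $x^\top Px$ decays exponentially, and integration gives $\int_0^\infty|z|^2dt\leq x(0)^\top Px(0)$. Letting $x(0)$ run through the columns of $E$ and adding gives $J\leq\tr(E^\top PE)$.

\section{Problem Formulation}\label{sec_prob}
The setting is that of \cite{JTC}. The system is
\begin{equation}\label{plant}
\dot x=Ax+Ed,\qquad z=Hx,\qquad y_i=C_ix+D_id,\quad i=1,\ldots,N,
\end{equation}
with state $x\in\mathbb{R}^n$, disturbance $d\in\mathbb{R}^q$ and output $z$ to be estimated. Node $i$ measures $y_i\in\mathbb{R}^{r_i}$. Put $C:=\col(C_i)$, $D:=\col(D_i)$ and $r:=\sum_ir_i$. \emph{Throughout, $(C,A)$ is detectable and the graph is strongly connected.} We do not need the further assumption in \cite{JTC} that no pair $(C_i,A)$ is detectable.

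Node $i$ runs the filter
\begin{equation}\label{filter}
\dot w_i=Aw_i+G_i(y_i-C_iw_i)+F_i\sum_ja_{ij}(w_j-w_i),\qquad\zeta_i=Hw_i .
\end{equation}
The errors $e_i:=x-w_i$ and $\eta_i:=z-\zeta_i$ satisfy
\begin{equation}\label{error}
\dot e_i=(A-G_iC_i)e_i+(E-G_iD_i)d+F_i\sum_ja_{ij}(e_j-e_i),\qquad\eta_i=He_i .
\end{equation}
We regard \eqref{error} as one system with state $e:=\col(e_i)$, input matrix $\bar E:=\col(E-G_iD_i)$ and output $\col(\eta_i)$. From now on $J$, $T_d$ and $R_P$ refer to this system.

\begin{defn}
The filter \eqref{filter} is \emph{$\mathcal{H}_2$ $\gamma$-suboptimal} if \eqref{error} is asymptotically stable for $d=0$ and $J<\gamma$. It is \emph{$\mathcal{H}_\infty$ $\gamma$-suboptimal} if the same stability holds and $\|T_d\|_\infty<\gamma$.
\end{defn}

\begin{prob}\label{prob1}
Given $\gamma>0$, choose the gains $G_i$ and $F_i$ to make \eqref{filter} $\mathcal{H}_2$ $\gamma$-suboptimal.
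\end{prob}
\begin{prob}\label{prob2}
Given $\gamma>0$, choose the gains $G_i$ and $F_i$ to make \eqref{filter} $\mathcal{H}_\infty$ $\gamma$-suboptimal.
\end{prob}

\section{$\mathcal{H}_2$ and $\mathcal{H}_\infty$ Suboptimal Distributed Filter Design}\label{sec_design}
The gains of \cite{JTC} are expressed in local coordinates. Let $T_i$ give a detectability decomposition of $(C_i,A)$, and write
\begin{equation}\label{decomp}
T_i^\top AT_i=\begin{pmatrix}A_{i11}&0\\A_{i21}&A_{i22}\end{pmatrix},\quad
C_iT_i=\begin{pmatrix}C_{i1}&0\end{pmatrix},\quad
T_i^\top E=\begin{pmatrix}E_{i1}\\E_{i2}\end{pmatrix},\quad
HT_i=\begin{pmatrix}H_{i1}&H_{i2}\end{pmatrix}.
\end{equation}
With the same partition, put $\xi_i:=T_i^\top e_i=\col(u_i,v_i)$ and $M_i:=\diag(m_iI,0)$, where $m_i>0$. Finally, let $\xi:=\col(\xi_i)$, $T:=\diag(T_i)$ and
\[
W:=T^\top(\mathcal{L}\otimes I_n)T+\diag(M_i).
\]

\begin{lem}\label{lem_W}
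The matrix $W$ is positive definite.
\end{lem}
\begin{IEEEproof}
We have $\xi^\top W\xi=\Delta(e)+\sum_im_i|u_i|^2\geq0$. If this vanishes, then all $e_i$ are equal and each $u_i$ is zero. The common value of the $e_i$ then lies in $\bigcap_i\mathcal{S}(C_i,A)=\mathcal{S}(C,A)=\{0\}$.
\end{IEEEproof}

The next two subsections use gains $F_i=\kappa\theta_iP_i^{-1}$ with $P_i>0$. For such gains and $P:=\diag(P_i)$, equations \eqref{error} and \eqref{Delta} give
\begin{equation}\label{energy}
R_P(e,d)=\sum_i\Big[2e_i^\top P_i\big((A-G_iC_i)e_i+(E-G_iD_i)d\big)+|He_i|^2\Big]-\kappa\Delta(e).
\end{equation}

\subsection{$\mathcal{H}_2$ Suboptimal Distributed Filter Design}
Define
\[
B_i:=A_{i21}+H_{i2}^\top H_{i1},\qquad
S_i:=A_{i22}+A_{i22}^\top+H_{i2}^\top H_{i2},\qquad
K_i:=\begin{pmatrix}0&B_i^\top\\B_i&S_i\end{pmatrix},
\]
and $K:=\diag(K_i)$. The following is \cite[Theorem 10]{JTC}, extended by the free choice in step 4) and by the last sentence.

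\begin{thm}\label{thm_h2}
Let $(C,A)$ be detectable and the graph strongly connected. Then each of the following steps can be carried out, for $i=1,\ldots,N$:
\begin{enumerate}
\item Choose $\theta$ as in Lemma \ref{lem_graph}.
\item Choose $T_i$ as in \eqref{decomp}.
\item With $m_i=1$, choose $\epsilon>0$ such that $W>\epsilon I$.
\item Choose $G_{i1}$ such that $A_{i11}-G_{i1}C_{i1}$ is Hurwitz. One may take $G_{i1}=Q_{i1}C_{i1}^\top$ for any $Q_{i1}>0$ with
\begin{equation}\label{ric}
A_{i11}Q_{i1}+Q_{i1}A_{i11}^\top-Q_{i1}C_{i1}^\top C_{i1}Q_{i1}<0 .
\end{equation}
\item Choose $\kappa>0$ such that, for all $i$,
\begin{equation}\label{kappa}
S_i+\frac{1}{\kappa\epsilon}B_iB_i^\top<\kappa\epsilon I .
\end{equation}
\item Let $P_{i1}>0$ solve
\begin{equation}\label{lyap}
(A_{i11}-G_{i1}C_{i1})^\top P_{i1}+P_{i1}(A_{i11}-G_{i1}C_{i1})+H_{i1}^\top H_{i1}=-\kappa I .
\end{equation}
\item Set $G_i:=T_i\col(G_{i1},0)$ and $F_i:=\kappa\theta_iT_i\diag(P_{i1}^{-1},I)T_i^\top$.
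\end{enumerate}
For all such choices, the filter \eqref{filter} is $\mathcal{H}_2$ $\gamma$-suboptimal whenever
\begin{equation}\label{bound}
\sum_{i=1}^N\tr\big[(E_{i1}-G_{i1}D_i)^\top P_{i1}(E_{i1}-G_{i1}D_i)+E_{i2}^\top E_{i2}\big]<\gamma .
\end{equation}
The same holds if steps 3) and 5) are replaced by the weaker requirement that $\kappa>0$ and $\kappa W>K$, again with $m_i=1$.
\end{thm}

\begin{IEEEproof}
\emph{Feasibility.} Steps 1)--3) are possible by Section \ref{sec_pre} and Lemma \ref{lem_W}. Since $(C_{i1},A_{i11})$ is detectable, \eqref{ric} has a solution. Doubling its last term gives a Lyapunov inequality for $A_{i11}-Q_{i1}C_{i1}^\top C_{i1}$, which is therefore Hurwitz. Inequality \eqref{kappa} holds for large $\kappa$, and Lyapunov's theorem provides $P_{i1}>0$.

\emph{Performance.} Apply \eqref{energy} with $P_i:=T_i\diag(P_{i1},I)T_i^\top$ and $d=0$. The $i$th summand is
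\[
2u_i^\top P_{i1}(A_{i11}-G_{i1}C_{i1})u_i+2v_i^\top(A_{i21}u_i+A_{i22}v_i)+|H_{i1}u_i+H_{i2}v_i|^2 .
\]
By \eqref{lyap}, the terms without $v_i$ add up to $-\kappa|u_i|^2$. The others add up to $2v_i^\top B_iu_i+v_i^\top S_iv_i=\xi_i^\top K_i\xi_i$. Hence
\begin{equation}\label{pencil}
R_P(e,0)=\xi^\top(K-\kappa W)\xi .
\end{equation}
Since $T_i^\top(E-G_iD_i)=\col(E_{i1}-G_{i1}D_i,E_{i2})$, the left side of \eqref{bound} is $\tr(\bar E^\top P\bar E)$. So the conclusion follows from Lemma \ref{lem_perf}(a) whenever $\kappa W>K$.

Steps 3) and 5) imply this condition. Indeed, Young's inequality and \eqref{kappa} give
\[
\xi_i^\top K_i\xi_i\leq\kappa\epsilon|u_i|^2+\frac{1}{\kappa\epsilon}|B_i^\top v_i|^2+v_i^\top S_iv_i\leq\kappa\epsilon|\xi_i|^2,
\]
so that $K\leq\kappa\epsilon I<\kappa W$.
\end{IEEEproof}

\begin{rem}
The condition $\kappa W>K$ says that $\kappa$ exceeds the largest eigenvalue of $W^{-1}K$. By \eqref{pencil}, this is the exact threshold for negative definiteness of $R_P(e,0)$, and the only role of $\epsilon$ is to estimate it. For fixed $G_{i1}$, the solution of \eqref{lyap} increases with $\kappa$, so a smaller admissible $\kappa$ can only improve the bound \eqref{bound}.
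\end{rem}

\subsection{$\mathcal{H}_\infty$ Suboptimal Distributed Filter Design}
Identity \eqref{energy} also gives the $\mathcal{H}_\infty$ design, in the following corrected form.

\begin{thm}\label{thm_hinf}
Under the assumptions of Theorem \ref{thm_h2}, take $\theta$, $T_i$ and $G_i$ as there. Let $\gamma>0$ and $m_i>0$, and choose $\epsilon>0$ with $W>\epsilon I$. Put $\hat A_i:=T_i^\top(A-G_iC_i)T_i$, $\hat E_i:=T_i^\top(E-G_iD_i)$ and $\hat H_i:=HT_i$. Suppose that $\kappa>0$ and $\hat P_i=\diag(P_{i1},P_{i2})>0$ satisfy
\begin{equation}\label{lmi}
\begin{pmatrix}
\hat A_i^\top\hat P_i+\hat P_i\hat A_i+\hat H_i^\top\hat H_i+\kappa(M_i-\epsilon I)&\hat P_i\hat E_i\\
\hat E_i^\top\hat P_i&-\frac{\gamma^2}{N}I
\end{pmatrix}<0,\qquad i=1,\ldots,N.
\end{equation}
Then the filter \eqref{filter} with $F_i:=\kappa\theta_iT_i\hat P_i^{-1}T_i^\top$ is $\mathcal{H}_\infty$ $\gamma$-suboptimal.
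\end{thm}
\begin{IEEEproof}
Let $(e,d)\neq0$. Evaluate the quadratic form of \eqref{lmi} at $\col(\xi_i,d)$ and sum over $i$. By \eqref{energy} with $P_i:=T_i\hat P_iT_i^\top$, the result is
\[
R_P(e,d)-\gamma^2|d|^2+\kappa\,\xi^\top(W-\epsilon I)\xi<0 .
\]
The last term is nonnegative, so Lemma \ref{lem_perf}(b) applies.
\end{IEEEproof}

\begin{rem}\label{rem_N}
The condition of \cite[Lemma 12]{JTC} amounts to \eqref{lmi} with $\gamma^2$ in place of $\gamma^2/N$. By Theorem \ref{thm_hinf}, it guarantees $\|T_d\|_\infty<\sqrt N\gamma$. It does not guarantee $\|T_d\|_\infty<\gamma$, as Section \ref{subsec_ex1} shows. The reason is that the same disturbance drives all nodes, so $P\bar E\bar E^\top P$ need not be block diagonal. The LMI printed in \cite[Theorem 13]{JTC} is meant to be equivalent to that condition, but has $P_{i2}A_{i22}+A_{i22}^\top P_{i2}$ as a diagonal block. It is therefore infeasible when $(C_i,A)$ is not detectable.
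\end{rem}

\subsection{Design Without Detectability Decompositions}
If the aim is to meet a tolerance, and the gains need not be those of \cite{JTC}, then local coordinates can be avoided altogether. We use only Lemmas \ref{lem_graph} and \ref{lem_perf} and the following form of Finsler's lemma \cite{Boyd}.

\begin{lem}\label{lem_finsler}
Let $\phi$ and $\psi\geq0$ be quadratic forms on $\mathbb{R}^k$, and let $\phi$ be negative at each nonzero vector where $\psi$ vanishes. Then $\phi-\kappa\psi$ is negative definite for all sufficiently large $\kappa$.
\end{lem}
\begin{IEEEproof}
On the compact set of unit vectors where $\phi\geq0$, we have $\psi>0$, so $\phi/\psi$ is bounded there. Any positive $\kappa$ above the bound works.
\end{IEEEproof}

For $G\in\mathbb{R}^{n\times r}$, consider the error system of one observer that receives all measurements, with its output scaled by $\sqrt N$:
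\begin{equation}\label{central}
\dot e_c=(A-GC)e_c+(E-GD)d,\qquad\eta_c=\sqrt N\,He_c .
\end{equation}

\begin{thm}\label{thm_exact}
Let the graph be strongly connected and let $\gamma>0$. Problem \ref{prob1} (respectively, Problem \ref{prob2}) is solvable if and only if there is a $G$ such that $A-GC$ is Hurwitz and the $\mathcal{H}_2$ cost (respectively, the $\mathcal{H}_\infty$ norm) of \eqref{central} is less than $\gamma$. Given such a $G=(G^{(1)}\ \cdots\ G^{(N)})$, with $G^{(i)}\in\mathbb{R}^{n\times r_i}$, the gains
\begin{equation}\label{split}
G_i:=\frac{N}{\theta_i}G^{(i)},\qquad F_i:=\kappa I_n
\end{equation}
solve the problem for all sufficiently large $\kappa$.
\end{thm}
\begin{IEEEproof}
Put $U:=\mathbf{1}_N\otimes I_n$ and $\bar G:=\diag(G_i)$, and write $R^c_X$ for the dissipation form of \eqref{central}. At a point $e=Ue_c$ the coupling vanishes, whatever the $F_i$, and \eqref{error} reads $\dot e=U(Ae_c+Ed)-\bar G(Ce_c+Dd)$. Suppose that $P>0$, $X$ and $G$ are related by
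\begin{equation}\label{link}
U^\top PU=X,\qquad U^\top P\bar G=XG .
\end{equation}
Then
\begin{equation}\label{restrict}
R_P(Ue_c,d)=R^c_X(e_c,d).
\end{equation}
Moreover, $\bar E=U(E-GD)+Z$, where $Z:=(UG-\bar G)D$ satisfies $U^\top PZ=0$. Therefore
\begin{equation}\label{pyth}
\tr(\bar E^\top P\bar E)=\tr\big[(E-GD)^\top X(E-GD)\big]+\tr(Z^\top PZ).
\end{equation}

\emph{Necessity.} Given a $\gamma$-suboptimal filter, take $P$ from Lemma \ref{lem_perf}, and define $X>0$ and $G$ by \eqref{link}. By \eqref{restrict} and \eqref{pyth}, $X$ satisfies the corresponding conditions of Lemma \ref{lem_perf} for \eqref{central}.

\emph{Sufficiency.} Given $G$, take $X$ from Lemma \ref{lem_perf} and use the gains \eqref{split}. Let $\mu(e):=\frac1N\sum_i\theta_ie_i$. For $\delta>0$, define $P>0$ by
\[
e^\top Pe:=\mu(e)^\top X\mu(e)+\delta\sum_i\theta_i|e_i-\mu(e)|^2 .
\]
Then $U^\top Pe=X\mu(e)$. Since $\mu(Ue_c)=e_c$ and $\mu(\bar Gy)=Gy$ for $y\in\mathbb{R}^r$, the relations \eqref{link} hold. Also $\mu$ vanishes on the columns of $Z$, so $\tr(Z^\top PZ)=\delta\tr(Z^\top(\Theta\otimes I_n)Z)$. In the $\mathcal{H}_2$ case, fix $\delta$ so small that \eqref{pyth} is less than $\gamma$. In the $\mathcal{H}_\infty$ case, fix $\delta=1$.

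The coupling term $f:=-\kappa(L\otimes I_n)e$ of \eqref{error} has $\mu(f)=0$, because $\theta L=0$. Its contribution to $R_P$ is thus
\[
2e^\top Pf=2\delta\sum_i\theta_ie_i^\top f_i=-\kappa\delta\Delta(e),
\]
and the other terms of $R_P$ do not depend on $\kappa$. The form $\Delta$ vanishes only at the points $e=Ue_c$. On these, by \eqref{restrict}, the form $R_P(e,0)$ (respectively, $R_P(e,d)-\gamma^2|d|^2$) is negative definite. By Lemma \ref{lem_finsler} with $\psi=\delta\Delta$, it is negative definite on the whole space for all large $\kappa$. Lemma \ref{lem_perf} completes the proof.
\end{IEEEproof}

\begin{rem}
The attainable tolerances are thus the same for all strongly connected graphs on the $N$ nodes, although the required gains depend on the graph. With the usual substitution $Y=XG$, Lemma \ref{lem_perf} turns the condition on \eqref{central} into a convex feasibility problem in $X\in\mathbb{R}^{n\times n}$ and $Y\in\mathbb{R}^{n\times r}$. By detectability, it is feasible for large $\gamma$.
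\end{rem}

\section{Examples}\label{sec_ex}

\subsection{Two Integrators}\label{subsec_ex1}
Let $N=n=2$, $A=0$, $D=0$, $E=H=I_2$, $C_1=(1\ \ 0)$, $C_2=(0\ \ 1)$ and $a_{12}=a_{21}=1$. Then $\theta=(1,1)$, and neither local pair is detectable. Take $T_1=I_2$, let $T_2$ interchange the two coordinates, and put $m_i=1$. After a common permutation, $W$ and $K$ each consist of two diagonal blocks, equal to
\[
\begin{pmatrix}3&-2\\-2&2\end{pmatrix}\quad\text{and}\quad\begin{pmatrix}0&0\\0&1\end{pmatrix},
\]
respectively. Steps 3) and 5) of Theorem \ref{thm_h2} require $\epsilon<(5-\sqrt{17})/2\approx0.438$ and $\kappa\epsilon>1$, hence $\kappa>2.28$. The condition $\kappa W>K$ requires only $\kappa>3/2$.

To verify Remark \ref{rem_N}, take $\epsilon=0.42$, $\kappa=5$, $G_{i1}=Q_{i1}=5/2$, $\hat P_i=I_2$ and $\gamma=1$. Since $\hat E_i$ and $\hat H_i$ are orthogonal, inequality \eqref{lmi} with $\gamma^2$ in place of $\gamma^2/N$ is equivalent to
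\[
\diag(-5,0)+2I_2+5\diag(0.58,-0.42)=-0.1\,I_2<0,
\]
and so it holds. The coupling gains are $F_i=5I_2$. For the constant disturbance $d=(1,0)^\top$, the system \eqref{error} has the equilibrium $e_1=(4/5,0)^\top$, $e_2=(1,0)^\top$. Hence $\|T_d\|_\infty\geq\sqrt{41}/5>1=\gamma$.

\subsection{Two Oscillators}
In the four-node example of \cite[Section V]{JTC}, the matrix $A$ is skew-symmetric, $C=I_4$, $E=0.1\,(1,1,0,1)^\top$ and $D=0.1\,(1,0,1,1)^\top$. The filter computed there is certified for $\mathcal{H}_2$ tolerances $\gamma>1.3717$. Let
\[
G:=\frac23I_4+\frac{ED^\top-DE^\top}{D^\top D}.
\]
Since $E^\top D=\frac23D^\top D$, we have $GD=E$. The symmetric part of $A-GC$ is $-\frac23I_4$, so $A-GC$ is Hurwitz. Thus \eqref{central} is stable and has zero transfer matrix. By Theorem \ref{thm_exact}, for every $\gamma>0$ the gains \eqref{split} solve both problems once $\kappa$ is large enough.

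\section{Conclusion}\label{sec_concl}
For detectable systems and strongly connected graphs, we have derived the $\mathcal{H}_2$ design theorem of \cite{JTC} from the identity \eqref{pencil}, and a corrected $\mathcal{H}_\infty$ design from the same energy balance. Restricting the dissipation form to the subspace where all nodes agree has given exact solvability conditions for both problems. All these designs use global information. We have not determined the best performance attainable under a prescribed bound on the coupling gains.

\begin{thebibliography}{99}
\bibitem{Park} S. Park and N. C. Martins, ``Design of distributed LTI observers for state omniscience,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 2, pp. 561--576, 2017.
\bibitem{WangMorse} L. Wang and A. S. Morse, ``A distributed observer for a time-invariant linear system,'' \emph{IEEE Trans. Autom. Control}, vol. 63, no. 7, pp. 2123--2130, 2018.
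\bibitem{KimCho} T. Kim, H. Shim, and D. D. Cho, ``Distributed Luenberger observer design,'' in \emph{Proc. 55th IEEE Conf. Decision and Control}, 2016, pp. 6928--6933.
\bibitem{Han} W. Han, H. L. Trentelman, Z. Wang, and Y. Shen, ``A simple approach to distributed observer design for linear systems,'' \emph{IEEE Trans. Autom. Control}, vol. 64, no. 1, 2019; arXiv:1708.01459.
\bibitem{Liu} Y. Liu, X. Li, and S. Li, ``Distributed observers with dynamic event-triggered communication,'' arXiv:2604.10596, 2026.
\bibitem{Zhao} R. Zhao, G. Yang, T. Parisini, and B. Chen, ``Distributed unknown input observer design: A geometric approach,'' arXiv:2603.18335, 2026.
\bibitem{Olfati} R. Olfati-Saber, ``Distributed Kalman filtering for sensor networks,'' in \emph{Proc. 46th IEEE Conf. Decision and Control}, 2007, pp. 5492--5498.
\bibitem{Ugr} V. Ugrinovskii, ``Distributed robust filtering with $H_\infty$ consensus of estimates,'' \emph{Automatica}, vol. 47, no. 1, pp. 1--13, 2011.
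\bibitem{KimWu} J. Kim, H. Shim, and J. Wu, ``On distributed optimal Kalman-Bucy filtering by averaging dynamics of heterogeneous agents,'' in \emph{Proc. 55th IEEE Conf. Decision and Control}, 2016.
\bibitem{Batt} S. Battilotti, F. Cacace, M. d'Angelo, and A. Germani, ``Asymptotically optimal consensus-based distributed filtering of continuous-time linear systems,'' \emph{Automatica}, vol. 122, art. 109189, 2020.
\bibitem{JTC} J. Jiao, H. L. Trentelman, and M. K. Camlibel, ``$\mathcal{H}_2$ and $\mathcal{H}_\infty$ suboptimal distributed filter design for linear systems,'' arXiv:2002.02830, Feb. 2020. Journal version: \emph{IEEE Trans. Autom. Control}, vol. 68, pp. 2560--2567, 2023.
\bibitem{WLMA} L. Wang, J. Liu, A. S. Morse, and B. D. O. Anderson, ``A distributed observer for a discrete-time linear system,'' arXiv:1903.05486, 2019.
\bibitem{KimYang} J. Kim, J. Yang, H. Shim, J.-S. Kim, and J. H. Seo, ``Robustness of synchronization of heterogeneous agents by strong coupling and a large number of agents,'' \emph{IEEE Trans. Autom. Control}, vol. 61, no. 10, 2016.
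\bibitem{Wonham} W. M. Wonham, \emph{Linear Multivariable Control: A Geometric Approach}, 3rd ed. Springer, 1985.
\bibitem{TSH} H. L. Trentelman, A. A. Stoorvogel, and M. Hautus, \emph{Control Theory for Linear Systems}. Springer, 2001.
\bibitem{Scherer} C. Scherer, P. Gahinet, and M. Chilali, ``Multiobjective output-feedback control via LMI optimization,'' \emph{IEEE Trans. Autom. Control}, vol. 42, no. 7, pp. 896--911, 1997.
\bibitem{Boyd} S. Boyd, L. El Ghaoui, E. Feron, and V. Balakrishnan, \emph{Linear Matrix Inequalities in System and Control Theory}. SIAM, 1994.
\end{thebibliography}

\end{document}
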